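\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\attn}{attn}
\newcommand{\Ball}{\mathbb{B}_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\title{Doubling Kernels: Exact Sampling and a Zero--One Law for Efficient Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the attention kernels $F(q^\top x)$ that can be evaluated efficiently, among all nonnegative $F$ with a bounded number of valleys. No positive definiteness, monotonicity or smoothness is assumed. The deciding quantity is the \emph{doubling order} $\kappa$: roughly, the logarithm of the largest factor by which the maximum of $F$ grows when an interval away from $\pm1$ is doubled. We give an online algorithm that draws \emph{exact} samples from the attention distribution, on every input, in expected time $(2+d/\kappa)^{O(\kappa)}$ per token, up to factors polynomial in the bit precision and the logarithm of the context length. For context length $N$ and dimension $d=O(\log N)$, this is $N^{o(1)}$ when $\kappa=o(\log N)$. That condition is necessary, unconditionally, for hashing-based sparse attention combined with an arbitrary recurrent state. For general algorithms, $\kappa=\Omega(\log N)$ rules out time $N^{o(1)}$ per token unless Orthogonal Vectors has almost-linear nonuniform algorithms. A recurrent state of $N^{o(1)}$ bits suffices on its own if and only if the doubling condition also holds for intervals that reach $\pm1$. These results resolve the peaked regime of the Yat kernel $(q^\top x+b)^2/(\|q-x\|^2+\varepsilon)$. Every recurrent state needs $\Omega(1/\varepsilon)$ bits, yet there is an unbiased attention estimator with nonnegative weights whose variance and cost are bounded independently of $\varepsilon$.
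\end{abstract}

\section{Introduction}
\label{sec:intro}

An attention layer answers a query $q$ by averaging the values $v_j$ of earlier tokens, with weights given by a nonnegative kernel applied to their keys $x_j$:
\begin{equation}\label{eq:attn}
\attn(q)=\frac1Z\sum_j w_jv_j,\qquad w_j=K(q,x_j),\qquad Z=\sum_jw_j.
\end{equation}
Direct evaluation takes quadratic time. Linear attention avoids this by folding the past into a small recurrent state through a feature map \citep{kath20,choro21}. Sparse attention keeps the past and reads a small part of it, located by hashing \citep{kitaev20}. The two can be combined \citep{scatter21}. Since the kernel is a design choice, one wants to know for which kernels such savings are compatible with an accurate output.

The known answers concern particular families. For softmax, almost-linear time is possible when the logits are $o(\log n)$, and larger logits are conditionally hard \citep{as23,haverbeck26}. Its memory requirements are also well understood \citep{haris25,liberty26,chen26}. Powers $|q^\top x|^p$ and similar loss functions are handled by sketches and sensitivity sampling \citep{kacham24,kannan24}. Polynomially decaying functions of distance admit fast relative-error sums \citep{bcis18}. The closest general classification is that of \citet{acss20}. For analytic kernels at very high accuracy, they tie fast matrix--vector products to approximation by low-degree polynomials. At constant accuracy they nearly classify spectral sparsification for \emph{decreasing} functions of distance, and they expect the picture for other functions to be much more complicated.

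The Bernstein--Schur kernels of \citet{bouhsine26}, products of a finite-feature modulation and a completely monotone radial factor, show why other functions matter. His main example is the Yat kernel
\begin{equation}\label{eq:yat}
K_{b,\varepsilon}(q,x)=\frac{(q^\top x+b)^2}{\|q-x\|^2+\varepsilon},\qquad b\ge0,\ \varepsilon>0.
\end{equation}
It vanishes on a hyperplane and has a peak of height proportional to $1/\varepsilon$, so it belongs to none of the families above. His trigonometric features lose accuracy as $\varepsilon\to0$, his positive features have infinite variance there, and he asks for an estimator that works in this peaked regime.

We answer that question and the classification question behind it. For $K(q,x)=F(q^\top x)$, what matters is how fast the maximum of $F$ over an interval can grow when the interval is doubled. Zeros of bounded order are harmless. Sharp peaks at $q^\top x=\pm1$ cost memory but need not cost time. Rapid growth anywhere else encodes a hard search problem. In form, the result resembles the zero--one law for streaming frequency sums of \citet{bo10}.

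\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{One exact sampler for the whole class.} For a kernel of doubling order $\kappa$ with boundedly many valleys, the attention distribution can be sampled exactly in time about $(2+d/\kappa)^{O(\kappa)}$ per token (Theorem~\ref{thm:sampler}). This is the form of cost one pays for a polynomial kernel of degree $\kappa$. There is no assumption on the data and no lower bound on $Z$.
\item \textbf{A covering theorem for parallel slabs.} The main new ingredient is a small subset of the keys that controls, for a given query, all valleys of $F$ at once (Theorem~\ref{thm:cover}). The subset is learned from the queries, and an integrality argument bounds the number of times it changes.
\item \textbf{A zero--one law.} Matching lower bounds characterize the kernels that admit a small recurrent state and those that admit hashed attention. Under a weak hypothesis on Orthogonal Vectors, the second threshold applies to all algorithms (Theorem~\ref{thm:law}).
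\item \textbf{The peaked regime.} For the Yat kernel, on or off the sphere, exact sampling takes time polynomial in $d$ uniformly in $b$ and $\varepsilon$ (Theorem~\ref{thm:bs}). No feature map with a state of size independent of $\varepsilon$ can approximate its attention (Corollary~\ref{cor:yat}).
\end{enumerate}

Section~\ref{sec:prelim} defines the doubling orders and the models, Section~\ref{sec:construct} builds the sampler, and Section~\ref{sec:guarantees} gives the classification. The longer proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Queries and keys lie in $\Ball=\{x\in2^{-L}\mathbb{Z}^d:\|x\|\le1\}$, where $L\ge2$ is the precision. Any scale or temperature is absorbed into the kernel. With $h=4^{-L}$, inner products lie in $G=h\mathbb{Z}\cap[-1,1]$. A \emph{kernel} is any function $F:G\to[0,\infty)$, and $K(q,x)=F(q^\top x)$ unless stated otherwise. Intervals are closed. For an interval $I$, we write $|I|$ for its length, $aI$ for the concentric interval of length $a|I|$, and $F[I]=\max_{t\in I\cap G}F(t)$. The logarithm $\log$ is binary.

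The input is a stream of $n$ tokens, fixed independently of the algorithm's randomness. Each token is a pair $(x_j,v_j)\in\Ball\times[0,1]$ or a query, and a query attends to all earlier keys. This covers causal and unmasked attention. Equal keys at different positions count as distinct. An algorithm has \emph{error} $\tau$ if, for each query with $Z>0$, its answer is within $\tau$ of~\eqref{eq:attn} with probability at least $2/3$. In our upper bounds, evaluating the kernel, drawing an exponential variable, and arithmetic on the results and the values each cost one step. All other arithmetic is exact and is charged by the bit.

\subsection{Doubling kernels}

\begin{definition}[Valleys and doubling orders]\label{def:order}
A kernel $F$ has \emph{$M$ valleys} if every sublevel set $\{t\in G:F(t)\le\lambda\}$ is the intersection of $G$ with a union of at most $M$ intervals. The \emph{doubling order} $\kappa(F)$ is the least integer $k\ge1$ such that
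\begin{equation}\label{eq:doubling}
F[2I]\le2^kF[I]
\end{equation}
for every interval $I$ with $|I|\ge kh$ and $4I\subseteq[-1,1]$. The \emph{global doubling order} $\kappa^*(F)\ge\kappa(F)$ is defined in the same way, with $I\subseteq[-1,1]$ in place of $4I\subseteq[-1,1]$.
\end{definition}

Any fixed formula built from arithmetic, $\exp$, $\log$ and $\max$ has a bounded number of valleys, uniformly in its parameters, by o-minimality of the real exponential field \citep{wilkie96}. Table~\ref{tab:orders} lists examples.

\begin{table}[h]
\centering
\caption{Doubling orders for $1\le\beta\le1/h$, $h\le\varepsilon\le1/2$ and $b\ge0$ (Appendix~\ref{app:table}).}
\label{tab:orders}
\begin{tabular}{llll}
\toprule
Kernel & $F(t)$ & $\kappa$ & $\kappa^*$\\
\midrule
Softmax, sigmoid & $e^{\beta t}$,\quad $(1+e^{-\beta t})^{-1}$ & $\Theta(\beta)$ & $\Theta(\beta)$\\
Power & $|t|^\beta$ & $\Theta(\beta)$ & $\Theta(\beta)$\\
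ReLU & $\max(t,0)$ & $\Theta(1/h)$ & $\Theta(1/h)$\\
Interior peak & $(t^2+\varepsilon)^{-1}$ & $\Theta(\log\frac1\varepsilon)$ & $\Theta(\log\frac1\varepsilon)$\\
Yat on the sphere & $(t+b)^2/(2-2t+\varepsilon)$ & $O(1)$ & $\Theta(\log\frac1\varepsilon)$\\
Two zeros and a peak & $|t|^{1/3}(2t-1)^2/(1-t+\varepsilon)$ & $O(1)$ & $\Theta(\log\frac1\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Models of efficient attention}
A \emph{recurrent scheme} reads the stream once, and its \emph{state size} is the number of bits it keeps between tokens. Linear attention with any feature map, stored in finite precision, is an example. The second model adds sparse retrieval. It extends the list-of-points model of \citet{alrw17}.

\begin{definition}[Hashed scheme]\label{def:hashed}
A \emph{hashed scheme with budget $B$} uses its randomness, but not the data, to assign each vector to at most $B$ cells as a key and at most $B$ cells as a query. Each cell retains at most $B$ of the tokens assigned to it, selected by an arbitrary rule that sees all keys so far but no values. The scheme also holds a $B$-bit summary, an arbitrary function of all keys and values so far. Its answer is an arbitrary function of the query, the randomness, the summary and the tokens retained in the query's cells.
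\end{definition}

Neither model limits computation. For general algorithms we use Orthogonal Vectors (OV): given two lists of $n$ vectors in $\{0,1\}^{c\log n}$, decide whether some pair is orthogonal. We say that \emph{OV is almost linear} if, for all $c,\xi>0$, it has a randomized nonuniform algorithm running in time $O(n^{1+\xi})$. Earlier lower bounds for attention mostly assume the Strong Exponential Time Hypothesis, a refutation of which has since been announced \citep{openai26}. We use neither that hypothesis nor quadratic hardness of OV.

\section{Constructing the Sampler}
\label{sec:construct}

Fix a kernel with $M$ valleys and doubling order at most $\kappa$. The algorithm needs these two numbers and the ability to evaluate $F$. Set
\begin{equation}\label{eq:params}
k=4\kappa,\quad R=3(\lceil d/k\rceil+1),\quad D=R^k,\quad \Delta=D^{3M^2},\quad A=R^{16M^2},\quad \Gamma=A^{10\kappa}.
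\end{equation}
Then $R\ge6$ and $d,k\le D$, and each quantity in~\eqref{eq:params} is at most $(2+d/\kappa)^{O(M^2\kappa)}$. We turn sampling into maximization (Step~1), isolate the keys near $\pm q$ (Step~2), represent any set of keys by a few of them (Step~3), show that the representatives detect heavy keys (Step~4), and search (Step~5).

\subsection{Step 1: Sampling by a race}
Give key $j$ an independent clock $E_j\sim\Exp(1)$. For a query, its \emph{score} is $w_j/E_j$. Let $Y$ be the largest score, and call the key attaining it the \emph{winner}. This device is classical \citep{cohen97}. \citet{mussmann17} combined it with inner-product search, and \citet{ckns20} use a related subsampling scheme for kernel sums.

\begin{lemma}[The race]\label{lem:race}
If $Z>0$, then key $j$ wins with probability $w_j/Z$, and $1/Y$ is exponential with rate $Z$. For $c\ge1$, the expected number of keys other than the winner with score at least $Y/c$ is at most $c-1$.
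\end{lemma}
\begin{proof}
The variables $E_j/w_j$ are independent exponentials with rates $w_j$, which gives the first two claims. Given the winner and the minimum $1/Y$, any other variable exceeds the minimum by an $\Exp(w_j)$ amount. It is therefore at most $c/Y$ with probability at most $(c-1)w_j/Y$. Sum over $j$ and use $\mathbb{E}[Z/Y]=1$.
\end{proof}

\subsection{Step 2: Localizing near the endpoints}
The doubling order allows peaks at $\pm1$, so we separate the keys according to their distance from $\pm q$. To keep the sampler exact we hash deterministically, with a blockwise version of the shifted grids of \citet{chan98}.

\begin{lemma}[Partitions]\label{lem:grids}
For every $\rho>0$ there are at most $D^2$ explicit partitions of $\mathbb{R}^d$ into boxes of squared diameter at most $R^3\rho^2$, such that any two points at distance at most $\rho$ share a box in one of them.
\end{lemma}
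\begin{proof}
Split the coordinates into $k$ blocks of size at most $d'=\lceil d/k\rceil$. Choose positive integers $a_1,\dots,a_k$ with sum at most $2k$, and shifts $j_1,\dots,j_k\in\{0,\dots,d'\}$. There are at most $4^k(d'+1)^k\le D^2$ choices. Let $r_i$ be the power of two with $\rho^2a_i/k<r_i^2\le4\rho^2a_i/k$. In block $i$ use the cubic grid of side $(d'+1)r_i$, shifted by $j_ir_i$ in every coordinate. The squared diameter of a box is at most $8(d'+1)^3\rho^2\le R^3\rho^2$.

Suppose two points differ by $z$, with blocks $z_i$ and $\|z\|\le\rho$. Take $a_i=\max(1,\lceil k\|z_i\|^2/\rho^2\rceil)$. Every coordinate of $z_i$ is then smaller than $r_i$ in absolute value, so it separates the points for at most one value of $j_i$. Some value of $j_i$ therefore works for the whole block.
\end{proof}

For each scale $\sigma\in\{1,\frac12,\dots,h\}$, take these partitions with $\rho^2=2\sigma$. Each box defines a \emph{bucket}, consisting of the keys $y$ in the box with $1-\|y\|^2\le2\sigma$. Each point of $\Ball$ also defines a \emph{point bucket}, consisting of the keys equal to it. A query $q$ \emph{visits} the buckets whose box contains $q$ or $-q$, and the point buckets at squared distance less than $kh$ from $q$ or $-q$. There are at most $\binom{2d+k}{k}\le D^2$ integer vectors of squared norm less than $k$. Hence each key lies in $O(LD^2)$ buckets, and each query visits $O(LD^2)$ buckets.

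\subsection{Step 3: Covering several valleys at once}

\begin{definition}[Covering set]\label{def:cover}
Let $X$ be a nonempty set of keys, let $q$ be a query, and write $t(x)=q^\top x$. A nonempty $S\subseteq X$ is \emph{covering for $q$} if the following holds for every family of at most $M$ intervals whose union contains $t(S)$. For each $x\in X$, either $t(x)\in t(S)$, or $t(x)\in AJ$ for some interval $J$ of the family with $|J|\ge kh$.
\end{definition}

\begin{theorem}[Covering theorem]\label{thm:cover}
For every nonempty set $X$ of keys there is a deterministic data structure that answers each query $q$ with a set of at most $\Delta$ keys that is covering for $q$. Building it and answering any $Q$ queries takes time $(|X|+Q)\poly(\Delta,L)$. Over any sequence of queries, the returned set changes at most $\Delta$ times.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:cover}. For $M=1$ it suffices to take a set that controls the maximum of every polynomial of degree $k$, as in \citet{barvinok14}. Several valleys are harder, because their widths can differ by an arbitrary factor. A polynomial that detects a small departure from a narrow valley is dominated by its values on a wide one. We remove the wide valley by multiplying with the exact indicator function of a cluster of keys. These indicators depend on the query, and computing one takes a full scan. However, they are Boolean and uniformly close to a space of small dimension, which forces their \emph{exact} span to have small dimension. Only a few scans are ever needed.

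\subsection{Step 4: From intervals to weights}

\begin{lemma}[Propagation]\label{lem:chain}
Let $J\subseteq[-1,1]$ have center $c$ and length at least $kh$, and let $t\in G\cap AJ$. Then $F(t)\le\Gamma F[J]$ in each of the following cases: \textup{(a)} $0\le t\le1-kh/2$ and $1-c\le A(1-t)$; \textup{(b)} $\kappa^*(F)\le\kappa$.
\end{lemma}
\noindent The proof (Appendix~\ref{app:proofs}) joins $J$ to $t$ by at most $10\log A$ doublings.

\begin{proposition}[Heavy keys are detected]\label{prop:detect}
For every query $q$ and key $x$, some bucket visited by $q$ contains $x$ and has the following property. If $X$ is a subset of the bucket containing $x$, and $S\subseteq X$ is covering for $q$, then $\max_{y\in S}F(q^\top y)\ge F(q^\top x)/\Gamma$.
\end{proposition}
\begin{proof}
Let $t=q^\top x$. Replacing $q$ by $-q$ and $F$ by $F(-\,\cdot)$ if necessary, assume $t\ge0$. For every key $y$,
\begin{equation}\label{eq:polar}
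2(1-q^\top y)=\|q-y\|^2+(1-\|q\|^2)+(1-\|y\|^2),
\end{equation}
and all three terms are nonnegative. If $1-t<kh/2$, then $q$ visits the point bucket of $x$, in which all weights are equal.

Otherwise take the scale $\sigma\in[1-t,2(1-t))$. For $y=x$ each term in~\eqref{eq:polar} is at most $2\sigma$, so by Lemma~\ref{lem:grids} some visited bucket of that scale contains $x$. By~\eqref{eq:polar} again, every key $y$ in it has $1-q^\top y\le(R^3+2)\sigma\le A(1-t)$.

Let $\lambda=\max_{y\in S}F(q^\top y)$. Intersect the at most $M$ intervals describing $\{F\le\lambda\}$ with $[-1,1]\cap[1-A(1-t),1]$. The resulting intervals $J$ contain all values $q^\top y$ with $y\in S$, and $F\le\lambda$ on them. By Definition~\ref{def:cover}, either $t$ is one of those values and $F(t)\le\lambda$, or Lemma~\ref{lem:chain}(a) gives $F(t)\le\Gamma\lambda$.
\end{proof}

\subsection{Step 5: Searching for the winner}

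\begin{theorem}[Exact attention sampling]\label{thm:sampler}
Let $F$ have $M$ valleys and doubling order at most $\kappa$. There is an online algorithm that, for each query, returns the winner and its score $Y$, or reports that $Z=0$. In particular it returns key $j$ with probability exactly $w_j/Z$. On every stream of $n$ tokens its expected total time is
\[
n\cdot(2+d/\kappa)^{O(M^2\kappa)}\cdot\poly(L,\log n).
\]
\end{theorem}
\begin{proof}
Put key $j$ in \emph{class} $i\in\mathbb{Z}$ if $E_j\in[2^i,2^{i+1})$. The expected number of nonempty classes is $O(\log n)$. When a dyadic block of key positions is complete, divide it by class and distribute each class into buckets. On each resulting set build a balanced binary tree whose leaves are the keys. Equip every node with the structure of Theorem~\ref{thm:cover} for the keys below it. Each key lies below $O(LD^2\log^2n)$ nodes, so the terms $|X|\poly(\Delta,L)$ sum to $n\poly(\Delta,L,\log n)$.

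The keys preceding a query form $O(\log n)$ blocks. Consider the trees of those blocks that belong to visited buckets. To \emph{probe} a node of class $i$, obtain its covering set $S$ and compute its \emph{value} $2^{-i}\max_{y\in S}F(q^\top y)$. Probe all roots, and let $\mu$ be their largest value. If $\mu=0$, then $Z=0$ by Proposition~\ref{prop:detect}. Otherwise, repeatedly probe the children of every probed node of value at least $\mu/(2\Gamma)$, and return the probed leaf of largest score.

Every node contains a key whose score is at least half the node's value, so $\mu\le2Y$. By Proposition~\ref{prop:detect}, in one of the trees every node above the winner has value at least $Y/\Gamma\ge\mu/(2\Gamma)$. The winner is therefore reached, and $\mu\ge Y/\Gamma$. It follows that every expanded node contains a key of score at least $\mu/(4\Gamma)\ge Y/(4\Gamma^2)$. By Lemma~\ref{lem:race} there are at most $4\Gamma^2$ such keys in expectation. So a query makes $\Gamma^2D^2\poly(L,\log n)$ probes in expectation, each of amortized cost $\poly(\Delta,L)$.
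\end{proof}

\begin{corollary}[Unbiasedness and variance]\label{cor:variance}
Run $s\ge3$ independent copies, with winning scores $Y_1,\dots,Y_s$. The average of the winners' values is unbiased for $\attn(q)$, with variance at most $1/(4s)$. The quantity $(s-1)/\sum_iY_i^{-1}$ is unbiased for $Z$, with variance $Z^2/(s-2)$.
\end{corollary}
\begin{proof}
The winners are independent exact samples, and $\sum_iY_i^{-1}$ has the Gamma law with shape $s$ and rate $Z$.
\end{proof}

The search used only the conclusion of Proposition~\ref{prop:detect}. It therefore extends to Bernstein--Schur kernels off the sphere, where they are not functions of $q^\top x$.

\begin{theorem}[Bernstein--Schur attention at every sharpness]\label{thm:bs}
Let $K(q,x)=p(q,x)f(\|q-x\|^2)$. Assume that $p\ge0$, and that all functions $p(q,\cdot)$ lie in the span of $d_p$ integer-valued functions computable in time $\poly(d,L)$. Assume that $f>0$ is nonincreasing, and that $f(r)\le2^\kappa f(2r)$ for all $r>0$ and some integer $\kappa\ge1$. Then Theorem~\ref{thm:sampler} and Corollary~\ref{cor:variance} hold for $K$, with expected time $(2+d/\kappa)^{O(\kappa)}\poly(d_p,L,\log n)$ per token and copy. For the Yat kernel~\eqref{eq:yat} this is $\poly(d,L,\log n)$, uniformly in $b$ and $\varepsilon$.
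\end{theorem}
\begin{proof}
As buckets use the point buckets and all boxes of Lemma~\ref{lem:grids} with $\rho^2\in\{4,2,\dots,h\}$. A query visits the buckets whose point or box contains it. At each node store the set $S$ of Lemma~\ref{lem:spanner} for the given span. Then every key $x$ below the node has some $y\in S$ with $p(q,y)\ge p(q,x)/(2d_p)$.

If $x=q$, use its point bucket. Otherwise let $r=\|q-x\|^2$, and take a box containing $q$ and $x$ at the scale $\rho^2\in[r,2r)$. Every $y$ in it satisfies $f(\|q-y\|^2)\ge f(2R^3r)\ge(4R^3)^{-\kappa}f(r)$. So the conclusion of Proposition~\ref{prop:detect} holds with $\Gamma=2d_p(4R^3)^\kappa$. For~\eqref{eq:yat}, take $\kappa=1$ and the monomials of degree at most two in $2^Lx$.
\end{proof}

\section{Guarantees and Lower Bounds}
\label{sec:guarantees}

The proofs omitted from this section are in Appendix~\ref{app:proofs}.

\subsection{Compression}

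\begin{theorem}[Small budgets and small states]\label{thm:compress}
Let $F$ have $M$ valleys, let $\tau\in(0,1)$, and write $\kappa=\kappa(F)$ and $\kappa^*=\kappa^*(F)$. On streams of at most $n$ tokens, error $\tau$ is achieved by
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item a recurrent scheme with state size $(2+d/\kappa^*)^{O(M^2\kappa^*)}\poly(L,\log n,1/\tau)$;
\item a hashed scheme with budget $(2+d/\kappa)^{O(M^2\kappa)}\poly(L,\log n,1/\tau)$.
\end{enumerate}
\end{theorem}
\noindent Both schemes retain several disjoint covering sets from each class. A discarded key then has many competitors of comparable score, which by Lemma~\ref{lem:race} is rarely true of the winner.

\subsection{Lower bounds}

A single violation of~\eqref{eq:doubling} lets the kernel detect one prescribed inner product. No bound on the number of valleys is needed here.

\begin{lemma}[Embedding]\label{lem:embed}
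Let $C_0,T,m$ be positive integers. Suppose that $\kappa(F)>4C_0T$, or that $C_0=1$ and $\kappa^*(F)>4T$. Then there are $\phi>0$ and maps $q,x$ from $\{\va\in\mathbb{Z}^m:\|\va\|^2\le C_0T\}$ to $\mathbb{B}_{4m+4}$, described by $O(L)$ bits, such that
\[
F\bigl(q(\va)^\top x(\vb)\bigr)=\phi\ \text{ if }\va^\top\vb=T,\qquad
F\bigl(q(\va)^\top x(\vb)\bigr)\le2^{-T}\phi\ \text{ if }|\va^\top\vb|\le T/2.
\]
\end{lemma}

\begin{theorem}[Unconditional lower bounds]\label{thm:lower}
Let $T$ be a sufficiently large even integer and $n=\lfloor2^{T/20}\rfloor$. Consider streams of $n$ keys followed by one query, in dimension $8T+4$, at error $1/10$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If $\kappa^*(F)>4T$, every recurrent scheme has state size $\Omega(n)$.
\item If $\kappa(F)>8T$, every hashed scheme has budget at least $n^{1/7}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Feature maps cannot reach the peaked regime]\label{cor:yat}
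Let $\varepsilon$ be sufficiently small and $h\le\varepsilon$. Every recurrent scheme with error $1/10$ for the Yat kernel has state size $\Omega(1/\varepsilon)$, already for $O(1/\varepsilon)$ unit keys in dimension $O(\log(1/\varepsilon))$.
\end{corollary}

\begin{theorem}[Reduction from OV]\label{thm:ov}
For all $c,\xi>0$ there is $C$ with the following property. If $\kappa(F)\ge C\log n$, then OV with $n$ vectors in dimension $c\log n$ reduces to $n^\xi\poly(\log n)$ attention computations for $F$. Each has $2n+1$ tokens, dimension at most $C\log n$ and error $1/10$. The reduction takes time $n^{1+\xi}\poly(L,\log n)$ and uses $O(L\log n)$ bits of advice.
\end{theorem}
\noindent The reduction preserves the exponent up to $\xi$. Whatever the true complexity of OV turns out to be, attention with such a kernel is at least as hard.

\subsection{The zero--one law, and what to compare against}

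Let the kernel $F_N$ depend on the maximal context length $N$. Call a resource \emph{subpolynomial} if, for every constant $C$, it can be bounded by $N^{o(1)}$ at error $1/10$ on all streams of at most $N$ tokens in dimension at most $C\log N$.

\begin{theorem}[Zero--one law]\label{thm:law}
Let $F_N$ be kernels with $O(1)$ valleys and precision $L=N^{o(1)}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item The state size of recurrent schemes is subpolynomial if and only if $\kappa^*(F_N)=o(\log N)$.
\item The budget of hashed schemes is subpolynomial if and only if $\kappa(F_N)=o(\log N)$.
\item If $\kappa(F_N)=o(\log N)$, the expected time per token is subpolynomial, even for exact sampling. If $\kappa(F_N)=\Omega(\log N)$, no word-RAM algorithm has subpolynomial time per token unless OV is almost linear.
\end{enumerate}
The upper bounds hold for every error $\tau=N^{-o(1)}$.
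\end{theorem}
\begin{proof}
If $\kappa=\gamma\log N$ with $\gamma\to0$ and $d\le C\log N$, then $(2+d/\kappa)^{O(\kappa)}\le N^{O(\gamma\log(2+C/\gamma))}=N^{o(1)}$. The upper bounds follow from Theorem~\ref{thm:sampler}, Corollary~\ref{cor:variance} and Theorem~\ref{thm:compress}.

Suppose the relevant order is at least $\gamma\log N$ for infinitely many $N$, with $\gamma\in(0,1)$ fixed. For these $N$, Theorem~\ref{thm:lower} with the largest even $T<\frac\gamma8\log N$ gives a lower bound $N^{\Omega(1)}$. This proves necessity in (a) and (b). For (c), apply Theorem~\ref{thm:ov} to $F_N$, where $N$ is a sufficiently large constant power of $n$. Subpolynomial time per token would solve OV in time $n^{1+\xi+o(1)}$ for all $c$ and $\xi$.
\end{proof}

For softmax, the law returns the threshold $\beta=o(\log N)$ familiar from \citet{as23}. For powers and for polynomially decaying radial kernels, it recovers tractability results of the kind in \citet{kannan24} and \citet{bcis18}, whose specialized bounds are better than ours. What it adds is one criterion for all kernels with boundedly many valleys, including those that combine zeros, peaks and several scales, together with the converse.

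\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:law} sorts kernels into three groups. If $\kappa^*=o(\log N)$, the context can be compressed. If only $\kappa=o(\log N)$, polynomially much of the context must be stored, but little of it has to be read. Otherwise hashing and compression both fail, even in combination. The Yat kernel on the sphere with $\varepsilon=N^{-\Theta(1)}$ is in the middle group. Softmax never is, at any temperature, because its two orders are comparable. This is a structural reason to consider rational kernels: they can concentrate on one key out of $N$ and still be evaluated in nearly linear time.

Theorem~\ref{thm:cover} is related to coresets for projective clustering \citep{ev05,tukan22}. Those handle flats in arbitrary position, with size exponential in the dimension of the flats, which is $d-1$ for slabs. Our slabs are parallel. For fixed $M$ and $k$, the size and the dilation are polynomial in $d$ and independent of the precision.

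Some bound on the number of valleys is necessary. The kernel that is $0$ at negative even multiples of $h$ and $1$ elsewhere has $\kappa^*\le2$. On inputs whose inner products are even multiples of $h$ it is a step function, and the constructions of our lower bounds apply to it.

The results have several limits. The constants in the exponents are large, and we make no claim of practical speed. The cost is polynomial in $1/\tau$, so the law does not concern inverse-polynomial accuracy. Theorem~\ref{thm:compress} bounds storage but not running time. Definition~\ref{def:hashed} excludes data-dependent routing and cells that hold sums of values, so such methods are covered only by the conditional Theorem~\ref{thm:ov}. It remains open to find the threshold for $d\gg\log N$, and to achieve a small state and a small running time together when $M>1$.

\section{Conclusion}
\label{sec:conclusion}

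Among kernels with boundedly many valleys, a doubling inequality governs efficient attention. Doubling away from the endpoints gives exact sampling in almost-linear time, doubling up to the endpoints gives a small recurrent state, and the failure of each condition gives a corresponding lower bound. For peaked Yat attention, sampling provides the accuracy that small feature maps cannot.

\begin{thebibliography}{99}\small
\bibitem[Alman et al.(2020)]{acss20} J.~Alman, T.~Chu, A.~Schild and Z.~Song. Algorithms and hardness for linear algebra on geometric graphs. \emph{FOCS}, 2020.
\bibitem[Alman and Song(2023)]{as23} J.~Alman and Z.~Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.
\bibitem[Andoni et al.(2017)]{alrw17} A.~Andoni, T.~Laarhoven, I.~Razenshteyn and E.~Waingarten. Optimal hashing-based time--space trade-offs for approximate near neighbors. \emph{SODA}, 2017.
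\bibitem[Awerbuch and Kleinberg(2008)]{ak08} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[Backurs et al.(2018)]{bcis18} A.~Backurs, M.~Charikar, P.~Indyk and P.~Siminelakis. Efficient density evaluation for smooth kernels. \emph{FOCS}, 2018.
\bibitem[Barvinok(2014)]{barvinok14} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.}, 2014.
\bibitem[Bouhsine(2026)]{bouhsine26} T.~Bouhsine. Bernstein--Schur kernels: random features by sketched modulation and radial randomization. arXiv:2606.11255, 2026.
\bibitem[Braverman and Ostrovsky(2010)]{bo10} V.~Braverman and R.~Ostrovsky. Zero-one frequency laws. \emph{STOC}, 2010.
\bibitem[Chan(1998)]{chan98} T.~M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.}, 1998.
\bibitem[Charikar et al.(2020)]{ckns20} M.~Charikar, M.~Kapralov, N.~Nouri and P.~Siminelakis. Kernel density estimation through density constrained near neighbor search. \emph{FOCS}, 2020.
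\bibitem[Chen et al.(2021)]{scatter21} B.~Chen, T.~Dao, E.~Winsor, Z.~Song, A.~Rudra and C.~R\'e. Scatterbrain: unifying sparse and low-rank attention. \emph{NeurIPS}, 2021.
\bibitem[Chen et al.(2026)]{chen26} J.~Y. Chen, Y.~Feng, P.~Indyk, M.~Kapralov, E.~Kochetkova and B.~Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem[Chen(2018)]{chen18} L.~Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{CCC}, 2018.
\bibitem[Choromanski et al.(2021)]{choro21} K.~Choromanski et al. Rethinking attention with Performers. \emph{ICLR}, 2021.
\bibitem[Cohen(1997)]{cohen97} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem[Edwards and Varadarajan(2005)]{ev05} M.~Edwards and K.~Varadarajan. No coreset, no cry: II. \emph{FSTTCS}, 2005.
\bibitem[Haris and Onak(2025)]{haris25} T.~Haris and K.~Onak. Compression barriers for autoregressive transformers. Preprint, 2025.
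\bibitem[Haverbeck et al.(2026)]{haverbeck26} L.~Haverbeck, C.~Amo Alonso, A.~F. Posada-Moreno, S.~Trimpe and M.~Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
\bibitem[Kacham et al.(2024)]{kacham24} P.~Kacham, V.~Mirrokni and P.~Zhong. PolySketchFormer: fast transformers via sketching polynomial kernels. \emph{ICML}, 2024.
\bibitem[Kannan et al.(2024)]{kannan24} R.~Kannan, C.~Bhattacharyya, P.~Kacham and D.~P. Woodruff. LevAttention: time, space, and streaming efficient algorithm for heavy attentions. arXiv:2410.05462, 2024.
\bibitem[Katharopoulos et al.(2020)]{kath20} A.~Katharopoulos, A.~Vyas, N.~Pappas and F.~Fleuret. Transformers are RNNs: fast autoregressive transformers with linear attention. \emph{ICML}, 2020.
\bibitem[Kitaev et al.(2020)]{kitaev20} N.~Kitaev, \L.~Kaiser and A.~Levskaya. Reformer: the efficient transformer. \emph{ICLR}, 2020.
\bibitem[Liberty et al.(2026)]{liberty26} E.~Liberty, A.~Andoni and E.~Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
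\bibitem[Mussmann et al.(2017)]{mussmann17} S.~Mussmann, D.~Levy and S.~Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. \emph{UAI}, 2017.
\bibitem[O'Donnell(2014)]{odonnell14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[OpenAI(2026)]{openai26} OpenAI. The exponential time hypothesis is false. Preprint, October 2026.
\bibitem[Rubinstein(2018)]{rubinstein18} A.~Rubinstein. Hardness of approximate nearest neighbor search. \emph{STOC}, 2018.
\bibitem[Tukan et al.(2022)]{tukan22} M.~Tukan, X.~Wu, S.~Zhou, V.~Braverman and D.~Feldman. New coresets for projective clustering and applications. \emph{AISTATS}, 2022.
\bibitem[Wilkie(1996)]{wilkie96} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 1996.
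\bibitem[Yao(1990)]{yao90} A.~C. Yao. Coherent functions and program checkers. \emph{STOC}, 1990.
\end{thebibliography}

\appendix

\section{Proof of the Covering Theorem}
\label{app:cover}

The first lemma is the barycentric spanner of \citet{ak08}.

\begin{lemma}[Spanner]\label{lem:spanner}
Let $\mathcal E\ne\{0\}$ be spanned by at most $m$ given functions on a finite set $X$, with integer values of at most $\ell$ bits. In time $|X|\poly(m,\ell)$ one can find $S\subseteq X$ with $|S|\le m$ and $\max_X|g|\le2m\max_S|g|$ for all $g\in\mathcal E$.
\end{lemma}
\begin{proof}
Select a basis among the given functions and associate with each point its row of values. Let $S$ index a nonsingular square submatrix. While some row has a coefficient of absolute value above $2$ in its expansion in the rows of $S$, exchange it for the corresponding row. Each exchange at least doubles the absolute determinant, which is a nonzero integer of $\poly(m,\ell)$ bits. At termination all coefficients are at most $2$ in absolute value.
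\end{proof}

\begin{lemma}[Integrality]\label{lem:integer}
Let $V$ be a space of functions on $X$ of dimension $m\ge1$, and let $\eta<1/(4m^2)$. The $\{0,1\}$-valued functions within uniform distance $\eta$ of $V$ span a space of dimension less than $2m$.
\end{lemma}
\begin{proof}
Otherwise $2m$ of these functions, restricted to suitable $2m$ points, form a nonsingular Boolean matrix. Its determinant has absolute value at least $1$. All its singular values are at most $2m$. It is entrywise within $\eta$ of a matrix of rank at most $m$, so its last $m$ singular values are at most $2m\eta$. Thus $1\le(4m^2\eta)^m$, a contradiction.
\end{proof}

Set $\omega=R^{-12M^2}$, $A_0=2R^{3M^2}$ and $\eta=1/(8\Delta^2)$. Since $R\ge6$ and $64M(2M)^M\le6^{3M^2}$,
\begin{equation}\label{eq:constants}
A_0^k\ge2\Delta,\qquad A_0\omega\le(4M)^{-M},\qquad 4M\bigl((2M)^MA_0\omega\bigr)^k\le\eta,\qquad (A-1)\omega\ge2(A_0+1).
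\end{equation}

\begin{lemma}[Separating clusters]\label{lem:hermite}
Let $c_1,\dots,c_r\in[0,1]$ with $1\le r\le M$, and put $P(t)=\prod_j(t-c_j)$. Let $\theta\in(0,1)$ be at distance at least $1/(2M)$ from every $c_j$. There is a real polynomial $H$ of degree less than $Mk$ such that $|H(t)-\one_{t\ge\theta}|\le\eta$ for every real $t$ with $|P(t)|\le A_0\omega$.
\end{lemma}
\begin{proof}
Integrating over the circle with diameter $[\theta,2]$, define the Hermite interpolant
\[
H(t)=\frac1{2\pi i}\oint\frac{P(z)^k-P(t)^k}{(z-t)P(z)^k}\,dz.
\]
It is a polynomial of degree less than $rk$, real by symmetry. Every $c_j$ is at distance at least $1/(2M)$ from the circle, so $|P(z)|\ge(2M)^{-M}$ on it. If $|P(t)|\le A_0\omega\le(4M)^{-M}$, then $t$ is within $1/(4M)$ of some $c_j$, and hence at distance at least $1/(4M)$ from the circle. The term $P(z)^k$ in the numerator contributes $\one_{t\ge\theta}$. The radius is less than $1$, so the other term contributes at most $4M((2M)^MA_0\omega)^k\le\eta$.
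\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
All functions are on $X$, and a product of spaces means the span of the pointwise products. Let $\mathcal P$ be the space of polynomials of degree at most $Mk$. It is spanned by $\binom{d+Mk}{Mk}\le D^M$ monomials in $2^Lx$.

\emph{State.} We keep spaces $W_0,\dots,W_{M-1}$, each given by a basis of Boolean functions. The space $W_0$ consists of the constants. The others start at zero and only grow. We maintain the invariant
\begin{equation}\label{eq:invariant}
\text{every basis function of $W_{i+1}$ is within uniform distance $\eta$ of $W_i\mathcal P$.}
\end{equation}
By Lemma~\ref{lem:integer} and induction, $\dim W_i\le(2D^M)^i$. The lemma applies because $\dim(W_i\mathcal P)\le\Delta$ at each step. Hence $W=\sum_iW_i$ has at most $D^{M^2}$ generators, and $\mathcal E=W\cdot W\cdot\mathcal P$ has at most $\Delta$. We keep a set $S$ from Lemma~\ref{lem:spanner}, so that
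\begin{equation}\label{eq:norming}
\max_X|g|\le2\Delta\max_S|g|\qquad(g\in\mathcal E).
\end{equation}
In particular, a function in $\mathcal E$ that vanishes on $S$ vanishes on $X$.

\emph{Query procedure.} Let $t(x)=q^\top x$. We call $\textsc{Split}(X,0)$. In a call $\textsc{Split}(U,i)$, the set $U$ is described by thresholds on $t$, and only $U\cap S$ is listed. We will show that $\one_U\in W_i$ in every call.
\begin{enumerate}[leftmargin=2em]
\item Stop if $i=M-1$ or if $t$ is constant on $U\cap S$. Otherwise let $\bar t$ be the increasing affine rescaling of $t$ with minimum $0$ and maximum $1$ on $U\cap S$.
\item Cover $\bar t(U\cap S)$ greedily from the left by intervals $[c_j,c_j+\omega]$, $j=1,\dots,r$, whose left endpoints are in $\bar t(U\cap S)$. Stop if $r>M$.
\item Let $\theta$ be the midpoint of the largest gap between consecutive $c_j$. That gap is at least $(1-\omega)/(M-1)\ge1/M$. Put $U_+=U\cap\{\bar t\ge\theta\}$ and $U_-=U\setminus U_+$.
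\item For each sign, test whether some function in $W_{i+1}$ agrees with $\one_{U_\pm}$ on $S$. If a test fails, compute that indicator on all of $X$, add it to the basis of $W_{i+1}$, recompute $S$, and restart the query.
\item If both tests succeed, call $\textsc{Split}(U_-,i+1)$ and $\textsc{Split}(U_+,i+1)$.
\end{enumerate}
When a run finishes without a restart, we return $S$. In step~3, the sets $\bar t(U_-\cap S)$ and $\bar t(U_+\cap S)$ are nonempty and at distance at least $1/M-\omega>\omega$ from each other.

\emph{The invariant is preserved.} Suppose $\one_U\in W_i$ and step~3 is reached. With $P$ as in Lemma~\ref{lem:hermite}, we have $|P(\bar t)|\le\omega$ on $U\cap S$. Applying~\eqref{eq:norming} to $\one_UP(\bar t)^k$ and using $A_0^k\ge2\Delta$ gives $|P(\bar t)|\le A_0\omega$ on all of $U$. By Lemma~\ref{lem:hermite}, the functions
\[
g_+=\one_UH(\bar t),\qquad g_-=\one_U\bigl(1-H(\bar t)\bigr)
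\]
lie in $W_i\mathcal P$ and satisfy $|g_\pm-\one_{U_\pm}|\le\eta$ on $X$. So an addition in step~4 preserves~\eqref{eq:invariant}. The added function is independent of the previous basis, because it is so on $S$.

\emph{A successful test is exact.} Suppose $g\in W_{i+1}$ agrees with $\one_{U_\pm}$ on $S$. Then $g^2-g\in\mathcal E$ vanishes on $S$, so $g$ is Boolean on $X$. Also $g-g_\pm\in\mathcal E$ is at most $\eta$ in absolute value on $S$. By~\eqref{eq:norming}, $|g-\one_{U_\pm}|\le(2\Delta+1)\eta<1$ on $X$. Both functions are Boolean, so $\one_{U_\pm}=g\in W_{i+1}$. This proves by induction that $\one_U\in W_i$ in every call.

\emph{The returned set is covering.} We prove the following for each call $(U,i)$ of the final run, by downward induction on $i$. If at most $M-i$ intervals cover $t(U\cap S)$, then the conclusion of Definition~\ref{def:cover} holds for all $x\in U$. Discard the intervals that miss $t(U\cap S)$.

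If $t(U\cap S)$ has at most $Mk$ elements, then $\one_U\prod_{c\in t(U\cap S)}(t-c)$ lies in $\mathcal E$ and vanishes on $S$. Hence $t(U)=t(U\cap S)$, and we are done.

Otherwise some interval contains more than $k$ points of $h\mathbb{Z}$, so the longest interval $J$ has $|J|\ge kh$. Pass to the coordinate $\bar t$, defined as in step~1. Applying~\eqref{eq:norming} to $\one_U\bar t^{\,k}$ gives $|\bar t|\le A_0$ on $U$. If $J$ has rescaled length at least $\omega$, then, since it meets $[0,1]$, the last inequality of~\eqref{eq:constants} shows that $AJ$ contains $[-A_0,A_0]$. Again we are done.

In the remaining case every interval has rescaled length less than $\omega$. There are then at least two intervals, so $i<M-1$. The greedy cover is optimal, so $r\le M$ and $U$ was split. No interval meets both $\bar t(U_-\cap S)$ and $\bar t(U_+\cap S)$. Each of these sets is therefore covered by at most $M-i-1$ intervals, and the induction hypothesis applies.

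\emph{Cost.} A run makes fewer than $2^M$ calls and does exact linear algebra on $S$, in time $\poly(\Delta,L)$. Each restart increases $\sum_i\dim W_i$, so there are at most $\Delta$ restarts over the lifetime of the structure. Each costs $|X|\poly(\Delta,L)$.
\end{proof}

\section{Proofs of the Guarantees and Lower Bounds}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Each application of~\eqref{eq:doubling} loses a factor $2^\kappa$, so it suffices to use at most $10\log A$ of them.

(a) Write $\delta(u)=1-|u|$ and $I_u=[u-\delta(u)/4,\,u+\delta(u)/4]$. Both $\delta(c)$ and $\delta(t)$ are at least $kh/2$. By concavity the same holds for every $u$ between $c$ and $t$. For these $u$ we have $|I_u|\ge\kappa h$ and $4I_u\subseteq[-1,1]$, so~\eqref{eq:doubling} applies to $I_u$.

Start with $\frac14J$, which has length at least $\kappa h$, and keep doubling while the half-length is at most $\delta(c)/4$. After at most $\lceil\log(4A)\rceil$ doublings, the interval contains either $t$ or $I_c$. In the first case we are done.

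In the second case, note that $I_{u'}\subseteq2I_u$ whenever $|u'-u|\le\delta(u)/5$. Move from $c$ toward $t$ in steps of length $\delta(u)/5$, with a shorter last step. Each full step accounts for at least $1/6$ of
\[
\Bigl|\int_c^t\frac{du}{\delta(u)}\Bigr|\le\Bigl|\ln\frac{1-t}{1-c}\Bigr|+\Bigl|\ln\frac{1+t}{1+c}\Bigr|\le2\ln(1+A).
\]
Here both ratios are at most $1+A$ because $|t-c|\le A|J|/2\le A\delta(c)$. They are at least $1/A$ by the hypotheses $1-c\le A(1-t)$ and $t\ge0$. The total number of doublings is at most $\log(4A)+12\ln(1+A)+2\le10\log A$, since $A\ge6^{16}$.

(b) Put $J_0=J$ and $J_{i+1}=2J_i\cap[-1,1]$. Until $t$ is covered, each step extends the interval toward $t$ by half its length. So $\lceil\log_{3/2}A\rceil$ steps suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Feed all queries in $\Ball$ to the structure of Theorem~\ref{thm:cover} repeatedly, until a whole pass returns the same set. This set has size at most $\Delta$ and is covering for every query. From a set $X$ of keys, remove such a subset, then such a subset of the remainder, and so on, for $\Lambda=\lceil40\Gamma/\tau\rceil$ rounds or until nothing remains. Call the union of the removed sets the \emph{core} of $X$.

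Use $s=\lceil40/\tau^2\rceil$ independent races. Give up if some clock falls outside $[(100ns)^{-1},100ns]$, which has probability at most $0.02$. Otherwise each race has $O(\log(ns))$ classes.

For (b), the cells are the buckets of Step~2. Each cell retains the core of each class in each race.

For (a), use the parameters~\eqref{eq:params} with $\kappa^*$ in place of $\kappa$. Keep one buffer for each race and class, and replace it by its core after each insertion. Applying Definition~\ref{def:cover} to the sublevel set of $F$ at height $\max_{y\in S}F(q^\top y)$, and then Lemma~\ref{lem:chain}(b), shows that every covering subset $S$ of any set $X$ contains a key of weight at least $\max_{x\in X}F(q^\top x)/\Gamma$.

In both schemes, round values to within $\tau/4$, and round clocks down to a power of $1+\tau/20$ after their class is determined. For each race, select the available key of largest rounded score. Answer with the average of the selected values. The storage bounds follow.

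Suppose the winner of a race is unavailable. Then it was left out of a core: in (a) when it was discarded, and in (b) in the bucket given by Proposition~\ref{prop:detect}. Each of the $\Lambda$ rounds then removed a different key of the same class whose weight is at least $1/\Gamma$ times the winner's. These keys precede the query and have score at least $Y/(2\Gamma)$. By Lemma~\ref{lem:race} and Markov's inequality, this happens with probability at most $2\Gamma/\Lambda\le\tau/20$. By the same lemma, rounding changes the winner with probability at most $\tau/20$.

Thus the fraction of races with a wrong selection exceeds $\tau/2$ with probability at most $0.2$. By Chebyshev's inequality, the average over the true winners differs from $\attn(q)$ by more than $\tau/4$ with probability at most $0.1$. The total failure probability is at most $0.32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
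There is an interval $I=[t_-,t_+]$ of length $\ell\ge4C_0Th$ with $F[2I]>2^{4C_0T}F[I]$. In the first case $4I\subseteq[-1,1]$, and in the second $I\subseteq[-1,1]$. Reflecting $F$ amounts to negating the queries, so assume that the maximum over $2I$ is attained to the right of $I$.

Put $t_i=t_++i\ell/(8C_0)$ for $0\le i\le4C_0$. For some $i$ we have $F[[t_-,t_{i+1}]]>2^TF[[t_-,t_i]]$. Let $t^*\in G\cap(t_i,t_{i+1}]$ attain the left side, and set $\phi=F(t^*)>0$.

Let $\gamma$ be the largest multiple of $h$ with $\gamma C_0T\le\ell/2$. Then $\gamma T\ge\ell/(4C_0)$. Put $c=t^*-\gamma T$. By Lagrange's four-square theorem there are $y_0,y_1\in2^{-L}\mathbb{Z}^4$ with $\|y_0\|^2=|c|$ and $\|y_1\|^2=\gamma$. Define
\[
q(\va)=\bigl(\operatorname{sgn}(c)\,y_0,\ y_1\otimes\va\bigr),\qquad x(\vb)=\bigl(y_0,\ y_1\otimes\vb\bigr).
\]
Their inner product is $c+\gamma\,\va^\top\vb$. It equals $t^*$ when $\va^\top\vb=T$. When $|\va^\top\vb|\le T/2$, it lies in $[t^*-\frac32\gamma T,\,t^*-\frac12\gamma T]\subseteq[t_-,t_i]$.

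The squared norms are at most $|c|+\gamma C_0T$, and $c\in[t_+-\ell/2,\,t_++\ell/2]$. If $4I\subseteq[-1,1]$, then $|c|\le1-\ell$, so the norms are at most $1$. If $C_0=1$ and $I\subseteq[-1,1]$, then either $c\ge0$ and $|c|+\gamma T=t^*\le1$, or $c<0$ and $|c|\le1-\ell/2\le1-\gamma T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_1,\dots,v_n$ be independent uniform bits. All $o(1)$ terms refer to $T\to\infty$.

(a) This is the usual indexing argument. By Hoeffding's inequality and a union bound, there are $\vb_1,\dots,\vb_n\in\{\pm1\}^T$ with $|\vb_i^\top\vb_j|\le T/2$ for $i\ne j$, because $n^2e^{-T/8}<1$. Apply Lemma~\ref{lem:embed} with $C_0=1$, pad with zero coordinates, and insert the pairs $(x(\vb_j),v_j)$. Then $\attn(q(\vb_i))$ is within $n2^{-T}$ of $v_i$. So each $v_i$ can be recovered from the state with probability at least $2/3$. By Fano's inequality and independence of the $v_i$, the state carries $\Omega(n)$ bits of information.

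(b) Suppose $B<n^{1/7}$. Apply Lemma~\ref{lem:embed} with $C_0=2$ and $m=2T$. Draw $\vb_1,\dots,\vb_n$ uniformly from $\{\pm1\}^m$. Obtain $\va_i$ from $\vb_i$ by flipping a uniformly random set of $m/4$ coordinates, so that $\va_i^\top\vb_i=T$. Insert the pairs $(x(\vb_j),v_j)$, and ask the query $q(\va_i)$ for a uniform $i$.

Except with probability $2ne^{-T/16}=o(1)$, we have $|\va_i^\top\vb_j|\le T/2$ for all $j\ne i$. The answer, rounded to a bit $\hat v_i$, therefore equals $v_i$ with probability at least $2/3-o(1)$. We fix the scheme's randomness and show that this probability is at most $1/2+o(1)$.

\emph{Token $i$ is rarely read.} For a cell $c$, let $\mu_c$ and $\nu_c$ be the fractions of the cube assigned to it as keys and as queries. Both $\sum_c\mu_c$ and $\sum_c\nu_c$ are at most $B$. At most $B\sqrt n$ cells have $\mu_c\ge n^{-1/2}$, and together they retain at most $B^2\sqrt n=o(n)$ tokens.

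For the other cells we use two-function hypercontractivity \citep[Ch.~10]{odonnell14}. If $\va$ is obtained from a uniform $\vb$ by flipping each coordinate independently with probability $1/4$, then sets of measures $\mu$ and $\nu$ contain $\vb$ and $\va$ respectively with joint probability at most $(\mu\nu)^{2/3}$. Exactly $m/4$ flips occur with probability at least $1/(m+1)$. So the probability that token $i$ and its query share one of these cells is at most
\[
(m+1)\sum_{c:\,\mu_c<n^{-1/2}}(\mu_c\nu_c)^{2/3}\le(m+1)n^{-1/6}\sum_c\mu_c^{1/3}\nu_c^{2/3}\le(m+1)n^{-1/6}B=o(1),
\]
by H\"older's inequality.

\emph{The summary does not compensate.} The argument follows that for the box problem of \citet{yao90}. Fix all $\va_i$ and $\vb_j$. This fixes the set of at most $B^2$ tokens read by each query. Consider the indices $i$ whose query does not read token $i$, and draw an arc from $i$ to $j$ if query $i$ reads token $j$. Out-degrees are at most $B^2$, so the underlying graph has a proper coloring with $2B^2+1$ colors.

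For a color class $\mathcal C$, the bits $\hat v_i$ with $i\in\mathcal C$ are functions of the summary and of the values outside $\mathcal C$. By independence of the values, the mutual informations satisfy $\sum_{i\in\mathcal C}\mathrm{I}(v_i;\hat v_i)\le B$. Summing over colors gives a total of at most $B(2B^2+1)=o(n)$. By Pinsker's inequality and Cauchy--Schwarz, the advantages of these predictions over $1/2$ sum to $o(n)$. The expected number of remaining indices is $o(n)$, which gives the contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yat}]
Let $d$ be the least power of $4$ above $20\log(1/\varepsilon)$. For small $\varepsilon$ we have $d\le4^L$. Take $n=\lfloor1/(4\varepsilon)\rfloor$ vectors $\vb_j\in\{\pm1\}^d$ as in part (a) above, and use $\vb_j/\sqrt d\in\Ball$ as keys and queries. The matching key has weight $(1+b)^2/\varepsilon$, and every other key has weight at most $(\frac12+b)^2$. The $i$th output is thus within $1/4$ of $v_i$, and the same indexing argument applies.
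\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ov}]
We use the gap reduction of \citet{rubinstein18}, in the form given by \citet[Section~3]{chen18}. It is unconditional.
\begin{quote}
For all $c,\xi>0$ there is an integer $C_0$ with the following property. An OV instance with $n$ vectors in dimension $c\log n$ can be mapped, in time $n^{1+\xi}\poly(\log n)$, to an integer $T_0\ge2\log n$ and at most $n^\xi$ pairs of lists of $n$ vectors in $\{0,1\}^m$, where $m\le C_0\log n$. If the instance has an orthogonal pair, then some inner product between two paired lists is at least $T_0$. Otherwise all such inner products are at most $T_0/2$.
\end{quote}
The threshold in that reduction is $\Theta(\log n)$, and repeating coordinates makes it at least $2\log n$.

For each pair of lists and each integer $T\in[T_0,m]$, treat the first list as queries and the second as keys of value $1$. Append $T$ coordinates, equal to $1$ in the queries and $0$ in the keys. Add a reference key of value $0$ that is $1$ exactly on the new coordinates. All squared norms are at most $2m\le C_0T$. For large $C$ we have $\kappa(F)>4C_0T$, so Lemma~\ref{lem:embed} applies. Its maps, one pair for each $T$, are the advice. Insert the embedded keys and then ask the embedded queries.

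The reference key always has weight $\phi$. If there is no orthogonal pair, every other key has weight at most $2^{-T}\phi$, so every output is at most $n2^{-T}\le1/n$. If there is one, then for some pair of lists and some $T$, a query has inner product exactly $T$ with a key of value $1$. Its output is at least $1/2$. Taking medians over $O(\log n)$ repetitions makes all answers accurate to $1/10$ with high probability, which distinguishes the two cases.
\end{proof}

\section{The Orders in Table~\ref{tab:orders}}
\label{app:table}

\emph{Upper bounds.} For softmax, sigmoid and the interior peak, use the ratio of the maximum of $F$ to its minimum. For ReLU, the condition in Definition~\ref{def:order} is vacuous once $k>2/h$. For the other rows, an interval $I\subseteq[-1,1]$ with $|I|\ge6h$ contains a grid point at distance at least $|I|/8$ from any two prescribed points. Every point of $2I$ is then at most $13$ times as far from each of the two as this grid point is. This handles the power and the numerators. The denominators vary by a factor $O(1/\varepsilon)$ on $[-1,1]$, and by a factor at most $3$ on $2I$ when $4I\subseteq[-1,1]$.

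\emph{Lower bounds.} An interval $I$ allowed in Definition~\ref{def:order} shows that the corresponding order is at least the smaller of $|I|/h$ and $\log(F[2I]/F[I])$. Take $I=[-\frac14,\frac14]$ for softmax and powers, $[-\frac58,-\frac38]$ for sigmoid, $[-\frac14,0]$ for ReLU, and $[\frac1{16},\frac3{16}]$ for the interior peak. For $\kappa^*$ in the last two rows, take $I=[-\frac12,\frac12]$.

\end{document}
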